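# THE LIMITS OF TIE-SAFE LEARNING IN MATCHING MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines which ordinal goals can be learned at logarithmic cost in a centralized two-sided market with unknown, possibly tied preferences. A goal names the acceptable matchings at every preference profile, and regret counts the rounds spent outside that set. We attach to each goal a combinatorial *depth* $d\in\{1,2,\dots,\infty\}$, and every value occurs. Let $\delta$ be the smallest positive preference gap. With $N$ players, $K\ge N$ arms and horizon $T$, infinite depth gives regret $O(NK\log(NKT)/\delta^2)$. For finite depth and fixed $N,K$, the best bound of the form $R(T)/\delta^2$ has

$$R(T)=\widetilde\Theta\big(T^{1/(d+1)}\big).$$

Logarithmic regret with arbitrary market-dependent constants is possible exactly when $d\ge2$.

For $N\ge3$, every rule that selects one stable matching has depth one, even if at ties it need only give both sides their worst stable payoffs. Selection becomes possible among *legal* matchings, the von Neumann–Morgenstern relaxation of stability. When any legal matching is accepted at ties, a rule has infinite depth if and only if it ignores illegal pairs. Finally, if only players' payoffs count, one policy learns Kesten's Pareto-efficient matching on every strict market. On every market, that policy has logarithmic regret against each player's player-optimal payoff under her worst tie-breaking.

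## 1 INTRODUCTION

A platform that learns preferences by matching must first decide what it wants to converge to. With strict preferences, any ordinal target can be learned with logarithmic regret: explore until every ranking is known, then commit. With ties, that exploration never ends.

Anonymous (2027) shows that one modest target survives ties on both sides. Every participant can be given its worst weakly stable payoff at logarithmic cost. The same paper gives a three-player example in which a more demanding target fails. These two results leave open where the boundary lies, and whether the worst stable payoff is all that a platform can promise. We ask *which goals can be learned safely under ties, and what the others cost*.

The difficulty is that a strict preference can be confirmed once, whereas an apparent tie must be watched forever. A learner can afford to watch only the edges of acceptable matchings. It must therefore give up every matching that an unwatched tie could make unacceptable. Giving up those matchings leaves fewer watched edges, so the argument repeats. The *depth* of a goal is the number of repetitions that some matching survives, at the worst profile.

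Depth determines the dependence on the horizon. If it is infinite, regret is logarithmic in $T$ and quadratic in $1/\delta$. If it equals $d<\infty$, then for each $p>0$ and fixed market size, the best bound $R(T)/\delta^p$ satisfies

$$R(T)=\widetilde\Theta(T^{\gamma}),\qquad \gamma=\gamma(d,p):=\frac{1}{1+(p/2)+\dots+(p/2)^d}. \tag{1}$$

The criterion also explains why stable matchings cannot be selected. The obstruction is a pair that is never matched but can veto a matching. Legality disregards such vetoes (Ehlers & Morrill, 2020), and this makes selection learnable again.

**Contributions.**

- **A classification of all ordinal goals.** Depth decides whether logarithmic regret is attainable, with or without polynomial gap dependence. At finite depth it gives the exact horizon exponent (Corollary 1).
- **No stable selection.** For $N\ge3$, no stable selection rule admits logarithmic regret on every market if both sides keep their worst stable payoffs at ties (Theorem 2).
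- **The learnable legal selections.** With legal play accepted at ties, these are exactly the rules determined by the legal submarket. One algorithm learns each of them with polynomial overhead (Theorem 4).
- **A stronger benchmark for players.** If arms' payoffs are not protected, players can be given a Pareto-efficient matching on strict markets and player-optimal payoffs under the worst tie-breaking on all markets. The latter benchmark obeys the sharp core–tail law on the classes $\{\delta\ge h\}$ (Theorem 5).

## 2 RELATED WORK

**Matching bandits and ties.** Liu et al. (2020) show that Gale–Shapley run on upper confidence bounds controls pessimal regret but can miss the player-optimal matching. Stronger targets have been learned under strict preferences. They include the player-optimal matching (Kong & Li, 2023; Athanasopoulos et al., 2026) and welfare-based stable selections (Hosseini & Zhang, 2024). With ties, Kong et al. (2025) and Anonymous (2027) use the pessimal benchmark. Lin et al. (2025) use each player's best weakly stable payoff, which in general can only be approximated.

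Anonymous (2027) is our starting point. We use its model, its pilot and core–tail sampling schedule, and its Theorem 1. Our Theorem 2 strengthens its Proposition 4 from the player-optimal rule to all selection rules, and from horizon-dependent instances to fixed ones.

**Lower bounds and rate hierarchies.** Alternatives that only costly actions can detect go back to Graves & Lai (1997). Degenne & Koolen (2019) treat several correct answers in pure exploration. Depth iterates these ideas. The sample grids behind (1) are those of batched bandits with $d+1$ batches (Perchet et al., 2016; Gao et al., 2019), although our learner has no batch constraint. Unusual exponents also occur in partial monitoring (Lattimore, 2022).

**Legal matchings and monotonicity.** Kesten (2010) identified "interrupters," who harm others without gaining, and designed a mechanism that removes their effect. The legal set is developed by Wako (2010), Ehlers & Morrill (2020) and Faenza & Zhang (2022). The last paper shows that deleting illegal edges preserves this set, and our Lemma 3 builds on that fact. Related invariance properties appear in implementation theory (Kara & Sönmez, 1996) and voting (Brandt, 2015).

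Table 1: Goals and guarantees. Factors of $\log(NK)$ are omitted, and $\Psi$ is defined in Section 5.4.

| Work | Setting | Goal | Guarantee |
|---|---|---|---|
| Kong & Li (2023) | One-sided; strict | Player-optimal | $O(K\log T/\delta^2)$ per player |
| Kong et al. (2025) | One-sided; ties | Player-pessimal | $O(NK\log T/\delta^2)$ per player |
| Anonymous (2027) | Two-sided; ties | Pessimal | $\Theta(\Psi(h)\log T)$ aggregate, on margin classes |
| **This paper** | Two-sided; ties | Any ordinal goal | $O(NK\log T/\delta^2)$ or $\widetilde\Theta(T^{1/(d+1)})/\delta^2$ |
| **This paper** | Two-sided; ties | Player-optimal under the worst tie-breaking | $\Theta(\Psi(h)\log T)$ aggregate, on $\{\delta\ge h\}$ |

## 3 SETTING

Let $\mathcal E$ be the set of all edges between $N$ players and $K\ge N$ arms. Let $\mathcal M$ be the set of matchings that cover every player. For a set $\mathcal W$ of matchings, $E(\mathcal W)$ is the union of their edges.

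A market $\nu$ gives each edge $(i,a)$ two means $\mu^P_{i,a},\mu^A_{a,i}\in(0,1]$. In round $t\le T$ the learner plays $M_t\in\mathcal M$ and observes both rewards on each played edge. Noise is conditionally 1-sub-Gaussian, and the lower bounds use independent standard Gaussian noise. Policies may be randomized and know only $N$, $K$, $T$ and the goal. Put $\ell=\log(eT)$ and $B=\log(4NKT^2)$.

**Profiles.** The profile $P(\nu)$ records each participant's weak order on its edges. The gap $\delta=\delta(\nu)$, often written $\Delta_{\min}$, is the smallest positive difference between two means on one list. It equals 1 if there is no such difference.

A profile $Q$ *refines* $P$ if it keeps all strict comparisons of $P$. A strict refinement is a *tie-breaking*. A refinement is *invisible on* $F\subseteq\mathcal E$ if it breaks no tie between two edges of $F$.

An edge *blocks* a matching if both endpoints strictly prefer it to their current situation, with being unmatched ranked last. A matching with no blocking edge is *weakly stable*. Let $\beta_i$ be player $i$'s lowest weakly stable payoff.

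**Definition 1 (Goal).** *A goal $G$ assigns a nonempty set $G(P)\subseteq\mathcal M$ to every profile. Its regret is*
$$R_G(T,\nu)=\mathbb E_\nu\sum_{t\le T}\mathbf 1\{M_t\notin G(P(\nu))\}.$$
*The goal is **tie-safe** if there are constants $C,p$ and a policy with $R_G(T,\nu)\le C(\ell/\delta)^p$ for all $T$ and $\nu$.*

Payoff benchmarks fit this definition. For example, suppose $G$ accepts the matchings that give every player at least $\beta_i$. Then aggregate positive-part regret lies between $\delta R_G$ and $NR_G$, so both notions of regret give the same meaning to tie-safety.

**Definition 2 (Depth).** *Set $\mathcal W_0(P)=\mathcal M$ and*
$$\mathcal W_{k+1}(P)=\bigcap\big\{G(Q):\ Q\text{ is a refinement of }P\text{ invisible on }E(\mathcal W_k(P))\big\}.$$
*Let $d(P)=\sup\{k:\mathcal W_k(P)\neq\emptyset\}$ and $d(G)=\min_P d(P)$.*

We have $\mathcal W_1(P)=G(P)$, and by induction the sets decrease in $k$. Call a nonempty $\mathcal W$ *self-certifying at $P$* if $\mathcal W\subseteq G(Q)$ for every refinement $Q$ of $P$ invisible on $E(\mathcal W)$.

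**Proposition 1 (Reading the depth).** *A goal has infinite depth if and only if every profile has a self-certifying set. Every finite depth $d\ge1$ occurs, already for $N=1$ and $K=2d+2$.*

**Legal matchings.** Fix a strict profile $\sigma$ and an edge set $F$. Write $M\succeq M'$ if every player weakly prefers $M$ to $M'$. Let $\mathrm{GS}(F,\sigma)$ be the player-optimal stable matching of the market restricted to $F$. We use the following published results.

**Fact 1** (Wako, 2010; Ehlers & Morrill, 2020; Faenza & Zhang, 2022, Theorem 3.1 and Section 6)**.** *There is a unique set $L=L(F,\sigma)$ of possibly partial matchings in $F$ such that a partial matching in $F$ belongs to $L$ if and only if no edge of $E(L)$ blocks it. This set contains the stable matchings of $F$ and equals the set of stable matchings of $E(L)$. In particular, it is closed under giving each player the better of her partners in two members. The edge set $E(L)$ is computable in polynomial time. The player-optimal member $\mathrm{Kes}(F,\sigma)$ is Pareto-efficient for the players and is the outcome of Kesten's mechanism with full consent.*

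Members of $L$ and their edges are called *legal*. Put
$$L^+(F,\sigma)=\{M\in L(F,\sigma):M\succeq \mathrm{GS}(F,\sigma)\}.$$
We omit $F$ when $F=\mathcal E$. In that case every legal matching covers all players, since all stable matchings of a strict market cover the same participants.

## 4 LOWER BOUND

### 4.1 Finite Depth

**Theorem 1 (Cost of finite depth).** *Let $d=d(G)<\infty$.*

*(a) For every $p>0$ there are $c,T_0>0$, depending only on $N,K,G,p$, such that every policy satisfies*
$$\sup_\nu\ \delta(\nu)^p\,R_G(T,\nu)\ge c\,T^{\gamma(d,p)},\qquad T\ge T_0.$$

*(b) If $d=1$, no policy has $R_G(T,\nu)=O_\nu(\log T)$ on every market.*

**From one level to the next.** Suppose regret is at most $R/\delta^p$, and consider a market whose profile has depth $d$. Matchings outside $\mathcal W_1$ can be played only about $R$ times.

If matchings outside $\mathcal W_k$ are played $m$ times, edges outside $E(\mathcal W_k)$ are known only to accuracy $m^{-1/2}$. A perturbation of that size makes any given matching outside $\mathcal W_{k+1}$ unacceptable. Such a matching can therefore be played only about $Rm^{p/2}$ times. After $d$ steps every matching has a budget, and the budgets must add up to $T$. Appendix A makes this precise.

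### 4.2 No Stable Selection

Let $Z(P)$ be the set of matchings in which every player and every arm does at least as well as in its worst weakly stable matching. This set contains all weakly stable matchings.

**Theorem 2 (Selection barrier).** *For all $K\ge N\ge3$ there is a strict profile $\sigma$ with exactly two stable matchings $M^+,M^-$ and the following property. If $G(P)\subseteq Z(P)$ for all $P$ and $G(\sigma)$ omits $M^+$ or $M^-$, then $d(G)=1$.*

The theorem covers the player-optimal, arm-optimal, median and rank-egalitarian rules, and every other single-valued stable rule. It allows any behavior at ties that stays within $Z$. At the profile $\sigma$, a tie-safe goal that protects both sides cannot promise anyone more than the pessimal payoff.

## 5 UPPER BOUND

### 5.1 Peel-and-Test Learning

Put $\mathrm{rad}(n)=\sqrt{2B/n}$. The *level-$n$ estimate* of a mean is the average of its first $n$ observations. We use three subroutines.

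- **Cover$(\mathcal W,n)$.** While some edge of $E(\mathcal W)$ has fewer than $n$ samples, play a member of $\mathcal W$ that contains it.
- **Estimate$(n)$.** Sort each list by level-$n$ estimates. Split it into tie classes wherever consecutive estimates differ by more than $2\,\mathrm{rad}(n)$.
- **Test$(P,F,n)$.** Pass unless two edges of $F$ that are tied in $P$ have level-$n$ estimates more than $2\,\mathrm{rad}(n)$ apart.

Sample counts are never reset, and every algorithm stops at round $T$.

> **Algorithm 1: Peel-and-Test.** Input: $n_0\le n_1\le\cdots$.
>
> 1. Stage 0: Cover$(\mathcal M,n_0)$; set $P\leftarrow$ Estimate$(n_0)$ and $j\leftarrow1$.
> 2. For stages $k=1,2,\dots$:
>    - Cover$(\mathcal W_j(P),n_k)$.
>    - If Test$(P,E(\mathcal W_j(P)),n_k)$ passes, set $j\leftarrow j+1$.
>    - Otherwise Cover$(\mathcal M,n_k)$; set $P\leftarrow$ Estimate$(n_k)$ and $j\leftarrow1$.

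**Theorem 3 (Upper bounds for every goal).** *Let $d=d(G)$. For each statement below, a suitable input to Algorithm 1 gives the bound on every market.*

*(a) If $d=\infty$, then $R_G(T,\nu)\le 64NKB/\delta^2+1$.*

*(b) If $d<\infty$ and $p>0$, then $R_G(T,\nu)\le C_pNK\,T^{\gamma}B^{1-\gamma}/\delta^p$, where $\gamma=\gamma(d,p)$.*

*(c) If $d\ge2$, then $R_G(T,\nu)=O_\nu(\log T)$. Here the input is computed from a pilot.*

**Proof sketch.** Once $n_{k-1}$ samples resolve the gap $\delta$, the ties that the algorithm has just checked are true ties. By Definition 2, the next set of matchings is then acceptable. Regret therefore stops at the first stage that resolves $\delta$. At depth $d$ the algorithm may have only $d$ further stages in which to reach the horizon, which leads to the grid in (1). See Appendix B.

### 5.2 Matching the Lower Bound

Theorems 1 and 3 give the classification.

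**Corollary 1 (Classification).** *Fix $N$, $K$ and a goal of depth $d$. The goal is tie-safe if and only if $d=\infty$. It admits regret $O_\nu(\log T)$ on every market if and only if $d\ge2$. If $d<\infty$, then for every $p>0$,*
$$\inf_{\text{policies}}\ \sup_\nu\ \delta(\nu)^pR_G(T,\nu)=\widetilde\Theta\big(T^{\gamma(d,p)}\big).$$

In particular, any bound polynomial in $\log T$ and $1/\delta$ can be improved to $O(NKB/\delta^2)$. For the selection rules of Theorem 2, the best bound with inverse-square gap dependence is $\widetilde\Theta(\sqrt T)/\delta^2$.

### 5.3 Selection Among Legal Matchings

A *legal rule* $\phi$ chooses $\phi(\sigma)\in L(\sigma)$ at each strict profile. Its goal $G_\phi$ accepts only $\phi(\sigma)$ at a strict profile $\sigma$. At a tied profile, it accepts any matching that is legal under some tie-breaking.

Call $\phi$ *intrinsic* if $\phi(\sigma)$ depends only on the set of legal edges and their order under $\sigma$. Examples are Kesten's rule, the arm-optimal legal matching, and egalitarian selection with ranks counted among legal partners.

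Give each mean the interval $\widehat\mu\pm\mathrm{rad}(n)$ at its current count $n$. For $D\subseteq\mathcal E$, let $\sigma^D$ rank edges in $D$ by their lower endpoints and all other edges by their upper endpoints. Equal scores are ordered by label.

> **Algorithm 2: Optimistic Legal Learning.** Input: $A\in\{L,L^+\}$ and $\phi$.
>
> Run Cover$(\mathcal M,1)$. Then, in each round:
>
> 1. Start from $D=\emptyset$. While $E(A(\sigma^D))\not\subseteq D$, add $E(A(\sigma^D))$ to $D$.
> 2. If the intervals of $D$ are pairwise disjoint on every list, play $\phi(\sigma^D)$.
> 3. Otherwise take the least-sampled edge of $D$. Play a matching that contains it from one of the sets computed in step 1.

**Theorem 4 (Learnable legal rules).**

*(a) If a legal rule $\phi$ is not intrinsic, then $d(G_\phi)=1$.*

*(b) If $\phi$ is intrinsic, Algorithm 2 with $A=L$ has $R_{G_\phi}(T,\nu)\le33NKB/\delta^2+1$.*

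*(c) With $A=L^+$ and $\phi=\mathrm{Kes}$, the same bound holds for the goal that requires Kesten's matching on strict markets and payoff at least $\beta_i$ for every player on tied markets.*

*In (b) and (c), each round takes polynomial time and at most one evaluation of $\phi$.*

### 5.4 Beyond the Pessimal Benchmark

The benchmark at ties can also be raised. Define
$$b_i=\min_{\sigma\text{ a tie-breaking of }P(\nu)}\mu^P_{i,\mathrm{GS}(\sigma)(i)},\qquad R^\star(T)=\mathbb E\sum_{t\le T}\sum_i\big(b_i-\mu^P_{i,M_t(i)}\big)_+.$$
We always have $b_i\ge\beta_i$. On a strict market, $b_i$ is the player-optimal stable payoff.

A *strict table* assigns real numbers to the endpoints of edges, with no ties on any list. We identify it with the profile it induces. Let $\Sigma_\varepsilon$ be the set of profiles of strict tables within $\varepsilon$ of $\nu$ in the sup norm. It contains every tie-breaking of $P(\nu)$, and nothing else when $\varepsilon<\delta/2$.

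> **Algorithm 3: Legal Elimination.** Set $\mathcal V_1=\mathcal M$. For $r=1,2,\dots$, with $\varepsilon_r=2^{-r}$, $n_r=\lceil2B/\varepsilon_r^2\rceil$ and $F_r=E(\mathcal V_r)$:
>
> 1. Cover$(\mathcal V_r,n_r)$. Let $\Lambda_r$ be the set of strict tables on $F_r$ within $3\varepsilon_r$ of the level-$n_r$ estimates.
> 2. If $\mathrm{Kes}(F_r,\lambda)$ is the same for all $\lambda\in\Lambda_r$, commit to that matching.
> 3. Otherwise set $\mathcal V_{r+1}=\bigcup_{\lambda\in\Lambda_r}L^+(F_r,\lambda)$.
>
> If a step produces a matching that misses a player, play arbitrarily from then on.

Write $\Psi(h)=N^2/h^2+N(K-N)/h$.

**Theorem 5 (Efficient and player-optimal benchmarks).**

*(a) On every market, with probability at least $1-1/T$, Algorithm 3 satisfies both of the following for all $\varepsilon\in(0,1]$ and all $t>129NKB/\varepsilon^2$:*

- *$M_t\succeq\mathrm{GS}(\sigma)$ under some $\sigma\in\Sigma_\varepsilon$;*
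- *if $\mathrm{Kes}$ is constant on $\Sigma_\varepsilon$, then $M_t$ is that matching.*

*(b) With the warm start of Appendix D, every market satisfies $\limsup_{T\to\infty} R^\star(T)/\log T\le C\Psi(\delta)$ for a universal constant $C$.*

Part (a) needs no gap assumption. Taking $\varepsilon=\delta/3$ bounds each player's regret against $b_i$ by $O(NKB/\delta^2)$. On strict markets the same bound holds against Kesten's matching. No attainable benchmark Pareto-dominates that one for the players.

Part (b) is sharp. For $K\ge N\ge3$ and $h\le1/64$, Theorem 1 of Anonymous (2027) gives a finite family of markets with $\delta=h$ and a unique weakly stable matching. Every policy has worst-case aggregate regret $\Omega(\Psi(h)\log T)$ on this family for large $T$. There $b_i=\beta_i$. The class-wise coefficient of $\log T$ over $\{\delta\ge h\}$ is therefore $\Theta(\Psi(h))$ for both benchmarks.

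## 6 CONCLUSION

An ordinal goal can be learned safely under ties exactly when, at every profile, some set of acceptable matchings observes all the ties on which its own acceptability depends. Stable selection fails this test when both sides are protected, and intrinsic legal selection passes it. For players alone, the pessimal benchmark can be replaced by a much stronger one.

The results have several limits. The constants in Theorem 1 depend on the market size and are not optimized. Our examples of finite depth $d\ge2$ are artificial. Algorithms 1 and 3 may take exponential time, and we do not know whether the benchmark $b_i$ can be learned at the stated rate in polynomial time.

## A DEPTH AND THE LOWER BOUNDS

### A.1 Proof of Proposition 1

If $d(P)=\infty$, the decreasing sets $\mathcal W_k(P)$ reach a nonempty fixed point, which is self-certifying.

Conversely, let $\mathcal W$ be self-certifying and suppose $\mathcal W\subseteq\mathcal W_k(P)$. A refinement invisible on $E(\mathcal W_k(P))$ is invisible on $E(\mathcal W)$. Hence $\mathcal W\subseteq\mathcal W_{k+1}(P)$, and by induction $d(P)=\infty$.

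For depth $d$, take one player and the arms $u_0,v_0,\dots,u_{d-1},v_{d-1},y,z$. Identify each matching with its arm. For $1\le k\le d$, let $x_k$ be the player's mean for $u_{k-1}$ minus her mean for $v_{k-1}$. Define the goal as follows:

- $u_0$ and $v_0$ are never accepted;
- for $1\le k<d$, the arms $u_k$ and $v_k$ are accepted exactly when $x_k=0$;
- $y$ is accepted unless all $x_k<0$, and $z$ is accepted unless all $x_k>0$.

If some $x_k\ne0$, then $\{y\}$ or $\{z\}$ is self-certifying.

If all $x_k=0$, we claim that $\mathcal W_j=\{u_k,v_k:k\ge j\}\cup\{y,z\}$ for $0\le j\le d$. Refinements invisible on this set can give $x_1,\dots,x_j$ any signs and must keep the other $x_k$ at zero. This proves the claim by induction and also gives $\mathcal W_{d+1}=\emptyset$. ∎

### A.2 Proof of Theorem 1

Fix $P$ with $d(P)=d$ and a market $\nu$ with profile $P$ and means in $(0,1)$. Write $J=|\mathcal M|$ and $\mathcal W_k=\mathcal W_k(P)$. Each matching $W$ has a *level* $k(W)\in\{0,\dots,d\}$, defined by $W\in\mathcal W_{k(W)}\setminus\mathcal W_{k(W)+1}$. Level-zero matchings are exactly those unacceptable at $\nu$.

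**Alternatives.** Let $W$ have level $k\ge1$. Some refinement $Q$ invisible on $E(\mathcal W_k)$ has $W\notin G(Q)$. This refinement splits each tie class of $P$ into ordered blocks, and the edges of $E(\mathcal W_k)$ in the class lie in a single block. Keep that block at its value, or keep any block if there are no such edges. Space the other blocks at steps of $\varepsilon$ in the order given by $Q$.

For $\varepsilon$ below some $\varepsilon_0(\nu)>0$, the result is a market $\nu_{W,\varepsilon}$ with profile $Q$ and gap at least $\varepsilon$. No mean moves by more than $K\varepsilon$, and the means on $E(\mathcal W_k)$ do not move. One round therefore contributes at most $NK^2\varepsilon^2$ to the divergence between the two markets. It contributes zero if the played matching has level at least $k$.

Data processing and the inequality $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ give, for any event $X$,
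$$\mathbb P(X)\ge 1/J\ \Longrightarrow\ \mathbb P'(X)\ge\exp\{-J(\mathrm{KL}(\mathbb P,\mathbb P')+1)\}. \tag{2}$$

**Part (a).** Let $R$ be the supremum in the theorem, and put $q=p/2$. Define
$$x=(T/J)^{\gamma},\qquad m_0=x,\qquad m_k=x\,m_{k-1}^q.$$
Then $m_d=T/J$. For large $T$ the sequence increases and $m_0^{-1/2}<\varepsilon_0$.

Let $\tau$ be the first round in which some $W$ has been selected at least $m_{k(W)}$ times. By the pigeonhole principle, $\tau\le T$. Let $X_W$ be the event that $W$ is this matching. Fix $W$ with $\mathbb P_\nu(X_W)\ge1/J$, and let $k=k(W)$.

If $k=0$, then $R_G(T,\nu)\ge x/J$, so $R\ge\delta(\nu)^px/J$.

If $k\ge1$, take $\varepsilon=m_{k-1}^{-1/2}$. Stop the history just after $M_\tau$ is selected and before its rewards are seen. The stopped history determines $X_W$. In it, each matching of level below $k$ has been observed fewer than $m_{k-1}$ times. By the chain rule, the divergence between its laws under $\nu$ and $\nu_{W,\varepsilon}$ is at most $JNK^2$.

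By (2), the event $X_W$ has probability at least $c_1=\exp\{-J(JNK^2+1)\}$ under $\nu_{W,\varepsilon}$. On this event, the unacceptable matching $W$ is played at least $m_k$ times. Hence
$$R\ge\varepsilon^p c_1m_k=c_1x.$$
In both cases $R\ge cT^\gamma$.

**Part (b).** Suppose $R_G(T,\nu)\le C\log T$ for all large $T$. There is a matching $W$ that, for infinitely many $T$, is played at least $T/J$ times with probability at least $1/J$. It cannot have level zero, so it has level one.

The divergence between the full histories under $\nu$ and $\nu_{W,\varepsilon}$ is at most $NK^2\varepsilon^2C\log T$. Fix $\varepsilon<\varepsilon_0$ with $JNK^2\varepsilon^2C\le1/2$. By (2), the fixed market $\nu_{W,\varepsilon}$ has regret at least $e^{-J}\sqrt T/J$ for infinitely many $T$. ∎

### A.3 Proof of Theorem 2

Let $\sigma$ begin with the following lists.

| Player | List | Arm | List |
|---|---|---|---|
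| $p_1$ | $a_1\succ a_2\succ z$ | $a_1$ | $p_2\succ p_1\succ o$ |
| $p_2$ | $a_2\succ a_1\succ z$ | $a_2$ | $p_1\succ p_2\succ o$ |
| $o$ | $a_1\succ a_2\succ z$ | $z$ | $p_1\succ p_2\succ o$ |

Add $N-3$ pairs who rank each other first, and $K-N$ further arms. The original participants rank all newcomers last. At every profile below, the added pairs belong to every weakly stable matching and every member of $Z$, so we omit them. Put
$$M^+=\{p_1a_1,\ p_2a_2,\ oz\},\qquad M^-=\{p_1a_2,\ p_2a_1,\ oz\}.$$
Both are stable under $\sigma$. Let $P^-$ tie $p_1$ with $o$ on the list of $a_1$. Let $P^+$ tie $a_2$ with $z$ on the list of $p_1$.

Under $P^-$, a player $p_k$ who holds neither $a_1$ nor $a_2$ blocks with the one that ranks her first. Under $P^+$, an arm $a_k$ that holds neither $p_1$ nor $p_2$ blocks with the one who ranks it first. In both cases stability then forces the pair $oz$. So $M^+$ and $M^-$ are the only weakly stable matchings at $P^-$, $P^+$ and $\sigma$.

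The pessimal payoffs of $p_1,p_2,o$ force $Z(P^-)=\{M^+,M^-\}$. Those of $a_1,a_2,o$ force $Z(P^+)=\{M^+,M^-\}$.

Let $\sigma^-$ break the tie of $P^-$ in favor of $o$. Then $oa_1$ blocks $M^+$, and $Z(\sigma^-)=\{M^-\}$. The edge $oa_1$ lies outside $E(G(P^-))$, so both $\sigma$ and $\sigma^-$ are invisible on that set. Therefore
$$\mathcal W_2(P^-)\subseteq G(\sigma)\cap\{M^-\}.$$

Let $\sigma^+$ break the tie of $P^+$ in favor of $z$. Then $p_1z$ blocks $M^-$, and $Z(\sigma^+)=\{M^+\}$. The same argument gives $\mathcal W_2(P^+)\subseteq G(\sigma)\cap\{M^+\}$. By hypothesis, one of these two intersections is empty. ∎

## B PROOF OF THE GENERAL UPPER BOUNDS

The *good event* is that every level-$n$ estimate ever formed lies within $\mathrm{rad}(n)$ of its mean. For each mean and each $n$, the stopped sub-Gaussian supermartingale bounds the failure probability by $2e^{-B}$. There are $2NK$ means and at most $T$ counts, so the good event fails with probability at most $1/T$. This failure adds at most 1 to $R_G$.

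All calls to Cover with targets at most $n$ last at most $NKn$ rounds in total, because each such round increments a count below $n$.

**Lemma 1 (Resolved stages are free).** *On the good event, stage $k\ge1$ of Algorithm 1 incurs no regret if $n_{k-1}>32B/\delta^2$.*

*Proof.* Let $Q$ be the true profile. Every split made by Estimate is a true strict comparison, so $Q$ always refines $P$.

The hypothesis says that $\delta>4\,\mathrm{rad}(n_{k-1})$. At that level, equal means have estimates at most $2\,\mathrm{rad}(n_{k-1})$ apart. Distinct means on a list have estimates further apart and in the correct order.

If stage $k$ begins with $j=1$, then $P$ was just estimated at this level, so $P=Q$. If it begins with $j>1$, the test on $E(\mathcal W_{j-1}(P))$ has just passed at this level. In both cases $Q$ is invisible on $E(\mathcal W_{j-1}(P))$.

Hence $\mathcal W_j(P)\subseteq G(Q)$. Since $E(\mathcal W_j(P))\subseteq E(\mathcal W_{j-1}(P))$, the test in stage $k$ involves only true ties and passes. No other matching is played in this stage. ∎

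Let $k^*$ be the first index with $n_{k^*}>32B/\delta^2$, or the last stage if there is none. On the good event, regret is at most $NKn_{k^*}$. Also, $j\le k$ throughout stage $k$'s first call to Cover, so the set it uses is nonempty whenever $k\le d$.

**The pilot.** Play each of the $K$ cyclic matchings $\lceil\ell\rceil$ times. Sort each list by the resulting averages and split it at gaps larger than $\ell^{-1/4}$. This gives a profile $\widehat P$. Let $\widehat h$ be the minimum of 1 and all the gaps at which a split was made. We always have $\widehat h\ge\ell^{-1/4}$. Call the pilot *accurate* if all its errors are at most $\ell^{-1/4}/4$.

**Lemma 2 (Pilot).** *The pilot is inaccurate with probability at most $4NKe^{-\sqrt\ell/32}$. If it is accurate and $\ell^{-1/4}\le\delta/2$, then $\widehat P=P(\nu)$ and $\delta/2\le\widehat h\le3\delta/2$.*

*Proof.* The probability bound is a sub-Gaussian tail bound and a union bound. On an accurate pilot, each difference of means is estimated within $\ell^{-1/4}/2\le\delta/4$. Thus ties are never split and distinct means always are. If there is a positive gap, the smallest split is within $\delta/4$ of $\delta$. Otherwise $\widehat h=\delta=1$. ∎

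**Proof of Theorem 3.**

(a) Take $n_k=2^k$. Then $n_{k^*}\le64B/\delta^2$.

(b) If $2T<B$, the bound follows from $R_G\le T$. Otherwise put $q=p/2$ and
$$m_0=(2T/B)^\gamma,\qquad m_k=m_0m_{k-1}^q,\qquad n_k=\lceil Bm_k\rceil\quad(k\le d).$$
Since $n_d\ge2T$, stage $d$ lasts until the horizon. If $k^*\ge1$, then $m_{k^*-1}\le32/\delta^2$. In all cases, therefore,
$$n_{k^*}\le2Bm_0(32/\delta^2)^q,$$
which gives the bound.

(c) After the pilot, take $n_0=\lceil128B/\widehat h^2\rceil$, $n_1=\max\{n_0,\lceil\ell^2\rceil\}$ and $n_2=\infty$. Lemma 1 holds pathwise on the good event, so this data-dependent input is allowed.

Fix $\nu$ and let $T$ be large. Then $n_1>32B/\delta^2$, so regret on the good event is always $O(\ell^2)$. If the pilot is also accurate, then $32B/\delta^2<n_0\le513B/\delta^2$, and regret is $O_\nu(\ell)$. Inaccurate pilots contribute $O(\ell^2e^{-\sqrt\ell/32})=o(1)$. ∎

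## C LEGAL MATCHINGS

### C.1 Deleting and Demoting Edges

**Lemma 3 (Invariance).** *Let $A$ be $L(F,\sigma)$ or $L^+(F,\sigma)$, and let $E(A)\subseteq F'\subseteq F$. Let $\sigma'$ be strict. Suppose that whenever an edge of $E(A)$ is above an edge of $F'$ on a list of $\sigma$, it is also above that edge in $\sigma'$.*

*(i) If $A=L(F,\sigma)$, then $L(F',\sigma')=A$.*

*(ii) Let $A=L^+(F,\sigma)$, and suppose $M_0=\mathrm{GS}(F,\sigma)$ covers all players. Then $M_0$ is stable in $(F',\sigma')$ and*
$$A=\{M\in L(F',\sigma'):M\succeq M_0\text{ under }\sigma'\}.$$
*Consequently $\mathrm{Kes}(F',\sigma')=\mathrm{Kes}(F,\sigma)$ and $\mathrm{GS}(F',\sigma')\succeq M_0$ under $\sigma'$.*

*Proof.* The hypothesis implies that $\sigma$ and $\sigma'$ agree on $E(A)$.

(i) No edge of $E(A)$ blocks a member of $A$ under $\sigma'$. Any other partial matching in $F'$ is blocked under $\sigma$ by an edge of $E(A)$, and that edge still blocks it under $\sigma'$. Uniqueness in Fact 1 gives the claim.

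(ii) We first prove an identity for an arbitrary strict market $(F,\sigma)$ and any stable $M_0$ that covers all players. Let
$$H=\{(i,a)\in F: i\text{ weakly prefers }a\text{ to }M_0(i)\},\qquad S=\{M\in L(F,\sigma):M\succeq M_0\}.$$
The identity is
$$S=L(H,\sigma). \tag{3}$$
Members of $S$ lie in $H$ and are not blocked by $E(S)$. Also $M_0\in S$. Let $M\notin S$ be a partial matching in $H$. By uniqueness, it suffices to find an edge of $E(S)$ that blocks $M$.

- Suppose $M$ leaves a player $i$ unmatched, and put $a=M_0(i)$. If $a$ is unmatched in $M$, then $(i,a)$ blocks. If $a$ is held by $j$, then $j$ strictly prefers $a$ to $M_0(j)$. Stability of $M_0$ forces $a$ to prefer $i$ to $j$, so again $(i,a)$ blocks.
- Suppose $M$ covers all players. Then $M\succeq M_0$, so $M\notin L(F,\sigma)$. Some edge $(i,a)$ of a legal matching $M'$ therefore blocks $M$. Player $i$ prefers $a$ to $M(i)$, and hence to $M_0(i)$. So $(i,a)$ belongs to the matching that gives each player the better of her partners in $M'$ and $M_0$. That matching lies in $S$.

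This proves (3).

Now return to the lemma. Each edge of $F'\setminus M_0$ lies below an edge of $M_0\subseteq E(A)$ at one of its endpoints under $\sigma$. It stays below under $\sigma'$, so $M_0$ is stable in $(F',\sigma')$.

Define $H'$ from $(F',\sigma')$ as $H$ was defined from $(F,\sigma)$. The hypothesis gives $E(A)\subseteq H'\subseteq H$. Applying (3), then part (i), then (3) again,
$$A=L(H,\sigma)=L(H',\sigma')=\{M\in L(F',\sigma'):M\succeq M_0\}.$$
The player-optimal legal matching of either market is the best member of $A$, and the two profiles agree on $E(A)$. Hence these matchings coincide. Finally, $\mathrm{GS}(F',\sigma')$ dominates the stable matching $M_0$. ∎

### C.2 Proof of Theorem 4

**Part (a).** Suppose $d(G_\phi)\ge2$. Obtain $\sigma'$ from a strict $\sigma$ by moving an illegal edge $e$ down one place on one list. Lemma 3(i) gives $L(\sigma')=L(\sigma)$.

Let $P$ tie the two swapped edges. Then $\mathcal W_1(P)=L(\sigma)$, whose members avoid $e$. Both $\sigma$ and $\sigma'$ are thus invisible on $E(\mathcal W_1(P))$, and
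$$\emptyset\ne\mathcal W_2(P)\subseteq\{\phi(\sigma)\}\cap\{\phi(\sigma')\}.$$
So these moves preserve both $L$ and $\phi$. A sequence of them puts the illegal edges at the bottom of every list in label order. The resulting profile is determined by the legal edges and their order. Hence $\phi$ is intrinsic.

**Parts (b) and (c).** Work on the good event. On a given list, write $\mu_e$ for the mean of edge $e$. Call a strict profile $\sigma$ *sound* if $\mu_e\ge\mu_f$ whenever an edge $e\in E(A(\sigma))$ is above an edge $f$ in $\sigma$.

If $\sigma$ is sound, let $\sigma'$ break the ties of $P(\nu)$ according to $\sigma$. Lemma 3 then applies with $F=F'=\mathcal E$. It shows that $\phi(\sigma)=\phi(\sigma')$ and that every member of $A(\sigma)$ is legal under $\sigma'$. When $A=L^+$, every member also dominates a matching that is stable under $\sigma'$. That matching is weakly stable in $\nu$, so each player receives at least $\beta_i$.

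*Step 2 never incurs regret.* Let $e\in E(A(\sigma^D))\subseteq D$ be above $f$ in $\sigma^D$. If $f\notin D$, the lower endpoint of $e$ is at least the upper endpoint of $f$. If $f\in D$, their intervals are disjoint. Either way $\mu_e\ge\mu_f$, so $\sigma^D$ is sound. The played matching is $\phi(\sigma')$ for a tie-breaking $\sigma'$, which is acceptable.

*Step 3 with a well-sampled edge incurs no regret.* Suppose the least-sampled edge of $D$ has more than $32B/\delta^2$ samples. Then both endpoints of each interval in $D$ are less than $\delta/2$ from the true mean. On a strict market these intervals are disjoint, so step 3 is not reached.

On a tied market, consider any set $D'\subseteq D$ visited in step 1. Let $e\in E(A(\sigma^{D'}))\subseteq D$ be above $f$ in $\sigma^{D'}$. The score of $e$ is below $\mu_e+\delta/2$. The score of $f$ is above $\mu_f-\delta/2$, whether or not $f\in D'$. Thus $\mu_e>\mu_f-\delta$, which implies $\mu_e\ge\mu_f$. Every visited profile is sound, so the played matching is acceptable.

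Each remaining round, including initialization, increments a count that is at most $32B/\delta^2$. There are at most $33NKB/\delta^2$ such rounds.

*Running time.* Step 1 has at most $NK+1$ iterations. Each computes a legal submarket, using (3) when $A=L^+$. This takes polynomial time by Fact 1. So does finding a stable matching of that submarket that contains a given stable pair (Gusfield & Irving, 1989). ∎

## D PROOF OF THEOREM 5

### D.1 Legal Elimination

Work on the good event. We claim that for every phase $r$ reached and every $\sigma\in\Sigma_{4\varepsilon_r}$,
$$\mathrm{Kes}(F_r,\sigma)=\mathrm{Kes}(\sigma),\qquad \mathrm{GS}(F_r,\sigma)\succeq\mathrm{GS}(\sigma)\ \text{ under }\sigma. \tag{4}$$
The estimates in phase $r$ have error at most $\varepsilon_r$. This has two consequences:

1. Every $\lambda\in\Lambda_r$ extends to a strict table on $\mathcal E$ within $4\varepsilon_r$ of $\nu$.
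2. Every strict table within $2\varepsilon_r$ of $\nu$ restricts to a member of $\Lambda_r$.

Claim (4) is trivial for $r=1$. Assume it holds for $r$. By consequence 1, every matching produced in phase $r$ dominates $\mathrm{GS}(\sigma)$ under some $\sigma\in\Sigma_{4\varepsilon_r}$. In particular, it covers all players.

Now let $\sigma\in\Sigma_{4\varepsilon_{r+1}}=\Sigma_{2\varepsilon_r}$. By consequence 2,
$$E(L^+(F_r,\sigma))\subseteq F_{r+1}\subseteq F_r.$$
Lemma 3(ii) with $\sigma'=\sigma$ gives (4) for $r+1$.

If the algorithm commits, then consequence 2 and (4) show that it commits to $\mathrm{Kes}(\sigma)$ for every tie-breaking $\sigma$. Both conclusions of part (a) hold from then on.

Given $\varepsilon\le1$, let $r$ be the first index with $4\varepsilon_r\le\varepsilon$. Then $\varepsilon_r>\varepsilon/8$, so the first $r$ phases last at most $NKn_r\le129NKB/\varepsilon^2$ rounds. Every later uncommitted round plays a matching produced in phase $r$ or later, which gives the first conclusion. If $\mathrm{Kes}$ is constant on $\Sigma_\varepsilon$, then consequence 1 and (4) force commitment by the end of phase $r$. This proves part (a).

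### D.2 The Warm Start

The sampling schedule here is the core–tail schedule of Anonymous (2027).

Run the pilot of Appendix B, and let $W_c=\mathrm{GS}(\widehat\sigma)$ for a tie-breaking $\widehat\sigma$ of $\widehat P$. Let $\widehat b_i$ be player $i$'s pilot average for an arm that attains her benchmark under $\widehat P$. With $\widehat\mu$ denoting pilot averages, put
$$\widehat s_{i,a}=(\widehat b_i-\widehat\mu^P_{i,a})_+,\qquad s_{i,a}=(b_i-\mu^P_{i,a})_+.$$

An edge is *core* if its arm is used by $W_c$, and *outside* otherwise. Set $\rho_e=\widehat h/16$ on core edges and $\rho_e=\max\{\widehat h,\widehat s_e\}/16$ on outside edges. Bring each count up to $n_e=\lceil2B/\rho_e^2\rceil$. For core edges, use the $N$ cyclic matchings on the arms of $W_c$. For an outside edge, move only its player away from $W_c$.

Let $\Lambda_0$ be the set of strict tables within $2\rho_e$ of the level-$n_e$ estimates on each edge $e$. Start Algorithm 3 at the first phase $r_0$ with $4\varepsilon_{r_0}\le\widehat h/16$, using
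$$\mathcal V_{r_0}=\bigcup_{\lambda\in\Lambda_0}L^+(\lambda).$$
Fix $\nu$ and let $T$ be large.

**Failure events.** On the good event, $\Lambda_0$ contains every strict table within $\widehat h/16$ of $\nu$. Lemma 3(ii) therefore gives (4) at phase $r_0$, and the argument of Section D.1 continues from there.

Apply that argument with $\varepsilon=\min\{\delta/3,\widehat h/16\}$. Since $\widehat h\ge\ell^{-1/4}$, total regret on the good event is $O_\nu(\ell^{3/2})$, whatever the pilot returns. By Lemma 2, inaccurate pilots contribute $o(1)$. Failure of the good event contributes at most $N$.

Assume from now on that the good event holds and the pilot is accurate. Then $\widehat P=P(\nu)$, $\widehat h\in[\delta/2,3\delta/2]$ and $|\widehat s_e-s_e|\le\delta/2$.

**Cost of the warm start.** The pilot costs $O(NK\ell)$, and core sampling costs $O(N^2B/\delta^2)$. The matching $W_c$ has no regret, so a probe of an outside edge $e$ costs $s_e$.

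Call an outside edge *low* if $s_e>0$. A low edge has $s_e\ge\delta$ and $\widehat s_e\ge s_e/2$. Its probes cost $O(B/s_e)=O(B/\delta)$ in total. Since $NK\le\Psi(\delta)$ and $\ell=O(B)$, the whole warm start costs $O(\Psi(\delta)B)$.

**No regret afterward.** Take $\lambda\in\Lambda_0$. It is within $3\rho_e$ of $\nu$ on each edge $e$. This error is at most $3\delta/8$ on edges that are not low, so $\lambda$ respects all true strict comparisons among them.

On a low edge $(i,a)$ the error is at most $3s_{i,a}/8$, so its player-side entry is at most $b_i-5\delta/8$. Player $i$ therefore ranks it, under $\lambda$, below every edge whose true mean is at least $b_i$.

Let $\sigma$ break the ties of $P(\nu)$ according to $\lambda$. Then $\sigma$ and $\lambda$ agree on the edges that are not low. The matching $\mathrm{GS}(\sigma)$ gives each player at least $b_i$, so it uses no low edge. It is stable under $\lambda$: low edges are rejected by their players, and the other edges are ordered as in $\sigma$.

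Every member of $L^+(\lambda)$ thus dominates $\mathrm{GS}(\sigma)$ under $\lambda$. None of its edges is low, and each gives its player a true mean of at least $b_i$. So every edge of $F_{r_0}$ has zero shortfall. All later matchings lie within $F_{r_0}$ and incur no regret.

Since $B/\log T\to2$, part (b) follows. ∎
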